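# First-Order Optimality of Compress-and-Forward in the Gaussian MIMO Relay Channel With an Injective Direct Link and Full-Rank Waterfilling

Claude

*Autonomous unpublished manuscript*

**Abstract**—The partial decode-and-forward rate and the cut-set bound of the Gaussian multiple-input multiple-output (MIMO) relay channel can be evaluated numerically, but this does not show where the capacity lies between them. We locate it to first order near the broadcast cut of the cut-set bound. The relay is full-duplex, strictly causal, and shares the band of the source. We assume that the source-destination matrix has full column rank and that waterfilling over the broadcast cut activates all modes. Both assumptions hold for every single-antenna channel with a nonzero direct link. We derive a quantity $\Delta$ in (quasi) closed form and prove that the capacity lies $\Delta+O(\Delta^{21/20})$ below the broadcast cut as $\Delta\to0$. The implied constant depends only on the numbers of antennas and on the relative strength of the direct link. Gaussian compress-and-forward achieves the same expansion. Under the two assumptions, this determines the gap to the cut-set bound, including its leading constant, for a strong relay-destination link, for a weak source-relay link, and at high power for almost every channel with more destination than source antennas. Examples show that neither assumption can be dropped.

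**Index Terms**—Gaussian relay channel, multiple-input multiple-output (MIMO), compress-and-forward, cut-set bound, minimum mean square error, reverse waterfilling.

## I. Introduction

A relay that cannot decode the source must decide how to pass on what it has heard. The three-node model of van der Meulen [1] is the simplest setting for this problem, and its capacity is unknown in general even for Gaussian noise. The standard bounds are due to Cover and El Gamal [2]. They include the rates of partial decode-and-forward (PDF) and compress-and-forward (CF), and the cut-set bound (CSB).

In the Gaussian MIMO relay channel, Gaussian signals are optimal for PDF [3], and both PDF and CF approach the CSB up to a gap that depends only on the numbers of antennas [4]. Hellings, Gest, Wiegart, and Utschick [5] gave an algorithm that can certify the globally optimal PDF rate. They observed that a gap to the CSB persists when the relay is close to the destination, and left open whether the scheme or the bound is responsible. Part of the answer is that CF approaches the CSB as the relay-destination link becomes arbitrarily strong [6]. However, the same question then arises for the gap between CF and the CSB.

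The CSB is known to be loose for single-antenna channels, both with a separate noiseless relay link [7], [8] and with a shared band [9]–[11]. The closest work is that of El Gamal, Gohari, and Nair [11], who proved this for all nonzero gains. To our knowledge, none of these bounds has been shown to match an achievable rate to first order in the gap. A recent preprint [12] announces a capacity formula for finite alphabets, which we do not use.

With a shared band, there are also reasons to doubt that CF is the right scheme. Linear relaying can outperform it [13], and a relay without delay can attain the broadcast cut at finite power by amplification alone [14]. A converse that matches CF must therefore distinguish a delay of one symbol from no delay.

In this work, we give such a converse. We assume that the direct channel has full column rank and that waterfilling over the broadcast cut yields a full-rank covariance matrix. If the gap between CF and this cut tends to zero while the relative strength of the direct link stays bounded below, we show that no code can close more than a vanishing fraction of the gap.

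The proof identifies a single vector $T$ that the destination lacks for full cooperation with the relay. By strict causality, no relay function makes $T$ cheaper to describe than a certain Gaussian source. The main difficulty is to convert the resulting estimation error into a loss of rate for arbitrary codebooks.

We use the relations between information and mean square error from [15], [16], and the closeness of the output of a good code to the capacity-achieving distribution [17]. Side information of random strength is an idea from [18], and revealing a vector gradually in Gaussian noise is Eldan's stochastic localization in the form of [19]. Our bound for $T$ is related to the Bode-type inequalities of [20].

Section II introduces the model, and Section III states the main theorem and proves achievability. The converse is given in Sections IV–VI. Section VII evaluates the result and discusses the assumptions.

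*Notation:* Rates are in nats. We write $\mathbf I$ for the identity matrix, $\succeq$ for the semidefinite order, and $x^+=\max\{x,0\}$. For random vectors, $\langle a,b\rangle=\operatorname{Re}\mathrm E[b^{\mathrm H}a]$ and $\|a\|^2=\langle a,a\rangle$, whereas $|a|$ is the Euclidean norm. Standard noise has the distribution $\mathcal{CN}(0,\mathbf I)$. Relative entropy is denoted by $\mathrm{KL}$.

## II. System Model and Problem Formulation

The source, the relay, and the destination have $N_{\mathrm S}$, $N_{\mathrm R}$, and $N_{\mathrm D}$ antennas. As in [5], the received signals are

$$
y_{\mathrm R}=H_{\mathrm{RS}}x_{\mathrm S}+\eta_{\mathrm R},\qquad
y_{\mathrm D}=H_{\mathrm{DS}}x_{\mathrm S}+H_{\mathrm{DR}}x_{\mathrm R}+\eta_{\mathrm D}.
\tag{1}
$$

The channel matrices are fixed and known, and $H_{\mathrm{RS}}\ne0$. The noise vectors are standard and independent of each other and over time.

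A code of length $n$ assigns a source codeword to a uniformly distributed message. At time $i$, the relay transmits an arbitrary measurable function of $y_{\mathrm R,1},\dots,y_{\mathrm R,i-1}$. The transmit powers, averaged over time, message, and noise, are at most $P_{\mathrm S}>0$ and $P_{\mathrm R}>0$. We denote the capacity by $C$, the CSB by $R_{\mathrm{CS}}$, and the best CF rate with Gaussian inputs and Gaussian quantization by $R_{\mathrm{CF}}$.

Let $G_{\mathrm{DS}}=H_{\mathrm{DS}}^{\mathrm H}H_{\mathrm{DS}}$, $G_{\mathrm{RS}}=H_{\mathrm{RS}}^{\mathrm H}H_{\mathrm{RS}}$, and $G=G_{\mathrm{DS}}+G_{\mathrm{RS}}$. The broadcast cut is

$$
R_{\mathrm{BC}}=\max_{K_{\mathrm S}\succeq0,\ \operatorname{tr}K_{\mathrm S}\le P_{\mathrm S}}\ln\det(\mathbf I+GK_{\mathrm S}).
\tag{2}
$$

Its waterfilling solution is called $K_\star$. The multiple-access cut for this source covariance and an independent relay signal is

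$$
R_{\mathrm{MAC}}=\max_{K_{\mathrm R}\succeq0,\ \operatorname{tr}K_{\mathrm R}\le P_{\mathrm R}}
\ln\det\left(\mathbf I+H_{\mathrm{DS}}K_\star H_{\mathrm{DS}}^{\mathrm H}+H_{\mathrm{DR}}K_{\mathrm R}H_{\mathrm{DR}}^{\mathrm H}\right).
\tag{3}
$$

Put $\rho=R_{\mathrm{MAC}}-R_{\mathrm{BC}}$. We always have $C\le R_{\mathrm{CS}}\le R_{\mathrm{BC}}$, and independent Gaussian inputs give $R_{\mathrm{CS}}=R_{\mathrm{BC}}$ if $\rho\ge0$. Our aim is to determine $R_{\mathrm{BC}}-C$ to first order.

## III. Closed-Form Expression for the Gap

Define

$$
\Sigma=K_\star(\mathbf I+GK_\star)^{-1},
\tag{4}
$$

so that $\Sigma^{-1}=K_\star^{-1}+G$ if $K_\star\succ0$. Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the nonzero eigenvalues of $H_{\mathrm{RS}}\Sigma H_{\mathrm{RS}}^{\mathrm H}$. For $r\ge0$, define $\nu(r)\in(0,\lambda_1]$ and $D(r)$ by reverse waterfilling:

$$
\sum_{k=1}^m\left(\ln\frac{\lambda_k}{\nu(r)}\right)^{+}=r,
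\qquad
D(r)=\sum_{k=1}^m\min\{\lambda_k,\nu(r)\}.
\tag{5}
$$

Let $j(r)\ge1$ be the number of indices with $\lambda_k\ge\nu(r)$. The functions $\nu$ and $D$ are continuous, tend to zero as $r\to\infty$, and satisfy

$$
\nu'=-\nu/j,\qquad D'=-\nu,\qquad \nu\le D\le m\nu,
\tag{6}
$$

where the derivatives exist except at finitely many points. Finally, set $\Delta=D(\rho^+)$.

**Theorem 1.** *Assume that $H_{\mathrm{DS}}$ has full column rank and that $K_\star\succ0$. Let $\alpha>0$ satisfy $G_{\mathrm{DS}}\succeq\alpha\Sigma^{-1}$. There is a constant $c$, depending only on $\alpha,N_{\mathrm S},N_{\mathrm R},N_{\mathrm D}$, such that*

$$
R_{\mathrm{BC}}+\ln(1-\Delta)\ \le\ R_{\mathrm{CF}}\ \le\ C\ \le\ R_{\mathrm{BC}}-\Delta+c\,\Delta^{21/20}
\tag{7}
$$

*whenever $\Delta<1$.*

**Remark 1.** The parameter $\alpha$ measures the relative strength of the direct link. There is no assumption on $H_{\mathrm{DR}}$, and the relay may hear the source better than the destination does. We have not optimized the exponent $21/20$.

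*Proof of achievability:* For independent inputs and a quantization $\hat y_{\mathrm R}$ of $y_{\mathrm R}$, CF achieves [4, Prop. 3]

$$
\min\big\{I(x_{\mathrm S};\hat y_{\mathrm R},y_{\mathrm D}\mid x_{\mathrm R}),\
I(x_{\mathrm S},x_{\mathrm R};y_{\mathrm D})-I(y_{\mathrm R};\hat y_{\mathrm R}\mid x_{\mathrm S},x_{\mathrm R},y_{\mathrm D})\big\}.
\tag{8}
$$

Use the Gaussian inputs from (2) and (3). Let $\hat y_{\mathrm R}=(\mathbf I-Q)^{1/2}y_{\mathrm R}+Q^{1/2}\eta$ with independent standard noise $\eta$. Choose $Q$ diagonal in an eigenbasis of $H_{\mathrm{RS}}\Sigma H_{\mathrm{RS}}^{\mathrm H}$, with entries $\min\{1,\nu(\rho^+)/\lambda_k\}$ for $k\le m$ and $1$ otherwise. The first term of (8) is

$$
R_{\mathrm{BC}}+\ln\det(\mathbf I-QH_{\mathrm{RS}}\Sigma H_{\mathrm{RS}}^{\mathrm H})
=R_{\mathrm{BC}}+\sum_{k=1}^m\ln\big(1-\min\{\lambda_k,\nu(\rho^+)\}\big),
$$

which is at least $R_{\mathrm{BC}}+\ln(1-\Delta)$. The second term is $R_{\mathrm{MAC}}-\rho^+$. For $\rho\ge0$, it equals $R_{\mathrm{BC}}$. For $\rho<0$, we have $Q=\mathbf I$, so the first term equals $\ln\det(\mathbf I+G_{\mathrm{DS}}K_\star)\le R_{\mathrm{MAC}}$. In both cases, the first term is the minimum. ∎

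## IV. Decomposition of the Sufficient Statistic

We now begin the converse. By Fano's inequality, it suffices to bound $\frac1nI(x_{\mathrm S}^n;y_{\mathrm D}^n)$ by the right side of (7) for every code. We fix a code and may assume that

$$
I(x_{\mathrm S}^n;y_{\mathrm D}^n)\ge n(R_{\mathrm{BC}}-\Delta).
\tag{9}
$$

Put $\varepsilon=\Delta^{1/20}$. From here on, $c$ denotes positive constants that depend only on $\alpha$ and the numbers of antennas, and whose values may change. The left side of (9) never exceeds $nR_{\mathrm{BC}}$. By enlarging the constant in (7), we may therefore assume that $\varepsilon$ is smaller than any given constant of this kind.

### A. Normalization

Take a singular value decomposition $H_{\mathrm{RS}}\Sigma^{1/2}=\Phi_1F\Phi_2^{\mathrm H}$, where the nonzero entries of $F$ are $F_{kk}=\sqrt{\lambda_k}$ for $k\le m$. Set

$$
X_i=\Phi_2^{\mathrm H}\Sigma^{-1/2}x_{\mathrm S,i},\qquad
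Y_i=\Phi_1^{\mathrm H}y_{\mathrm R,i},\qquad
W_i=H_{\mathrm{DR}}x_{\mathrm R,i}.
$$

With $A=H_{\mathrm{DS}}\Sigma^{1/2}\Phi_2$, $K=\Phi_2^{\mathrm H}\Sigma^{-1/2}K_\star\Sigma^{-1/2}\Phi_2$, and $\Gamma_t=tA^{\mathrm H}A+F^{\mathrm H}F$, we have

$$
K^{-1}+\Gamma_1=\mathbf I,\qquad
\alpha\mathbf I\preceq A^{\mathrm H}A\preceq\Gamma_1\preceq\mathbf I\preceq K.
\tag{10}
$$

The symbols $X,Y,W$ denote the vectors stacked over the block, and matrices act on each time index separately. Strict causality means that $W_i$ is a function of $Y^{i-1}=(Y_1,\dots,Y_{i-1})$.

For $0\le t\le1$, consider

$$
Y=FX+Z_{\mathrm R},\qquad U_t=\sqrt t\,AX+Z_{\mathrm D},\qquad V_t=U_t+\sqrt t\,W,
\tag{11}
$$

where $Z_{\mathrm R}$ and $Z_{\mathrm D}$ are the stacked standard noises. The destination observes $V_1$. The pair $(V_t,Y)$ is equivalent to $(U_t,Y)$, and a sufficient statistic for $X$ in this pair is

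$$
S_t=\sqrt t\,A^{\mathrm H}U_t+F^{\mathrm H}Y=\sqrt t\,A^{\mathrm H}V_t+T_t,
\qquad
T_t=F^{\mathrm H}Y-tA^{\mathrm H}W.
\tag{12}
$$

Thus, $T_t$ is what a receiver of $V_t$ lacks for full cooperation. We write

$$
\hat X_t=\mathrm E[X\mid U_t,Y]=\Sigma_tS_t+\xi_t,
\qquad
\Sigma_t=(K^{-1}+\Gamma_t)^{-1}=\big(\mathbf I-(1-t)A^{\mathrm H}A\big)^{-1}.
\tag{13}
$$

The term $\Sigma_tS_t$ would be the conditional mean for independent $\mathcal{CN}(0,K)$ inputs. The remainder $\xi_t$ is a function of $S_t$.

**Proposition 1.** *Let $\bar K=\frac1n\sum_i\mathrm E[X_iX_i^{\mathrm H}]$. Under (9),*

$$
(1-c\varepsilon^{10})K\preceq\bar K\preceq(1+c\varepsilon^{10})K,
\tag{14}
$$

$$
\int_0^1\|\xi_t\|^2\,dt\le cn\varepsilon^{20},
\tag{15}
$$

$$
I(Y;V_t\mid X)\le n(\rho+c\varepsilon^{10})\qquad\text{for }0\le t\le1.
\tag{16}
$$

*Moreover, for $1-2\varepsilon^{14}\le t\le1$ and every matrix $B$ with $N_{\mathrm S}$ columns,*

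$$
\|B(X-\hat X_t)\|^2\le n(1+c\varepsilon^{10})\operatorname{tr}(B^{\mathrm H}B).
\tag{17}
$$

The proof is given in Appendix A.

### B. Estimation Errors

For a square-integrable vector $\omega$ and an observation $\mathcal O$, define

$$
\varphi(\omega\mid\mathcal O)=\omega-\mathrm E[\omega\mid X,\mathcal O],\qquad
\psi(\omega\mid\mathcal O)=\mathrm E[\omega\mid X,\mathcal O]-\mathrm E[\omega\mid\mathcal O].
$$

These vectors are orthogonal, and their sum is $\omega-\mathrm E[\omega\mid\mathcal O]$.

Let $L_t=\sqrt t\,\omega+Z$, with standard noise $Z$ independent of $(\omega,X,\mathcal O)$. The I-MMSE theorem [15] states that $I(\omega;L_t\mid\mathcal O)$ is absolutely continuous in $t$ with derivative $\|\omega-\mathrm E[\omega\mid\mathcal O,L_t]\|^2$. Since $I(X;L_t\mid\mathcal O)=I(\omega;L_t\mid\mathcal O)-I(\omega;L_t\mid X,\mathcal O)$, it follows that

$$
\frac{d}{dt}I(\omega;L_t\mid X,\mathcal O)=\|\varphi(\omega\mid\mathcal O,L_t)\|^2,
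\qquad
\frac{d}{dt}I(X;L_t\mid\mathcal O)=\|\psi(\omega\mid\mathcal O,L_t)\|^2.
\tag{18}
$$

**Proposition 2.** *Let $\mathcal O$ consist of $V_t$ and of functions of $Y$ and further noise that is independent of $(X,Z_{\mathrm R},Z_{\mathrm D})$. Write $\varphi=\varphi(T_t\mid\mathcal O)$ and $\psi=\psi(T_t\mid\mathcal O)$. For every $N_{\mathrm S}\times N_{\mathrm S}$ matrix $\Pi$,*

$$
\langle\psi,\Pi(X-\hat X_t)\rangle=\langle\varphi,\Pi\Sigma_t\varphi\rangle+\langle\varphi,\Pi\xi_t\rangle.
\tag{19}
$$

*If $r=\frac1nI(Y;\mathcal O\mid X)$ is finite, then also*

$$
\sum_{i=1}^n\sum_{k=1}^{j(r)}\mathrm E|\varphi_{i,k}|^2\ge n\,j(r)\,\nu(r).
\tag{20}
$$

*Proof:* The vector $\varphi+\psi$ is a function of $(Y,\mathcal O)$, and $\mathrm E[X\mid Y,\mathcal O]=\hat X_t$. Hence $\varphi+\psi$ is orthogonal to $\Pi(X-\hat X_t)$. The vector $\varphi$ is orthogonal to all square-integrable functions of $(X,\mathcal O)$. Therefore,

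$$
\langle\psi,\Pi(X-\hat X_t)\rangle=-\langle\varphi,\Pi(X-\hat X_t)\rangle=\langle\varphi,\Pi\hat X_t\rangle.
$$

By (12), $S_t-\varphi$ is a function of $(X,\mathcal O)$. Inserting (13) gives (19).

For (20), order the entries $Y_{i,k}$ by time and then by antenna, and let $Y_{<i,k}$ denote the predecessors of $Y_{i,k}$. The numbers $r_{i,k}=I(Y_{i,k};\mathcal O\mid X,Y_{<i,k})$ are nonnegative and sum to $nr$.

By strict causality, the entry $(i,k)$ of $T_t$ with $k\le m$ equals $\sqrt{\lambda_k}Y_{i,k}$ plus a function of $Y_{<i,k}$. Given $(X,Y_{<i,k})$, the variable $Y_{i,k}$ is circularly symmetric Gaussian about its mean, with variance one. Conditioning reduces the mean square error, so the maximum entropy bound yields

$$
\mathrm E|\varphi_{i,k}|^2\ge\lambda_k\,\mathrm E\operatorname{Var}(Y_{i,k}\mid X,\mathcal O,Y_{<i,k})\ge\lambda_ke^{-r_{i,k}}.
$$

With $j=j(r)$, the inequality of arithmetic and geometric means bounds the left side of (20) from below by $nj(\lambda_1\cdots\lambda_je^{-r})^{1/j}$. This equals $nj\nu(r)$ by (5). ∎

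**Remark 2.** We would like to bound the last term in $I(X;V_t)=I(X;U_t,Y)-I(X;Y\mid V_t)$ from below. This cannot succeed at $t=1$, because the destination decodes a reliable code, which makes $I(X;Y\mid V_1)=o(n)$. We therefore move to a slightly smaller $t$.

## V. Reduction to a Noisier Destination

Reducing $t$ may prevent the destination from decoding the relay signal as well. To control this effect, we supply the weak side information

$$
J_\kappa=\sqrt\kappa\,\omega+Z_{\mathrm J},\qquad\omega=\begin{bmatrix}Y\\W\end{bmatrix},
\tag{21}
$$

where $Z_{\mathrm J}$ is independent standard noise.

**Proposition 3.** *Under (9), there are $s\in[1-\varepsilon^{15},1]$ and $\kappa\in[\varepsilon,2\varepsilon]$ such that $\|\xi_s\|^2\le cn\varepsilon^5$ and*

$$
I(X;V_1)\le nR_{\mathrm{BC}}-I(X;Y\mid V_s,J_\kappa)+cn\varepsilon^{21}.
\tag{22}
$$

*Proof:*

*Choice of the parameters:* By (15), we can choose $s\in[1-\varepsilon^{15},1]$ and $s_0\in[1-2\varepsilon^{14},1-\varepsilon^{14}]$ with

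$$
\|\xi_s\|^2\le cn\varepsilon^5,\qquad\|\xi_{s_0}\|^2\le cn\varepsilon^6.
\tag{23}
$$

The estimate $V_t/\sqrt t$ of $AX+W$ has mean square error $nN_{\mathrm D}/t$. Thus, (18) gives $\frac d{dt}I(X;V_t)\le nN_{\mathrm D}/t$. For $s_0\le t\le1$, assumption (9) now implies

$$
I(X;Y\mid V_t)=I(X;U_t,Y)-I(X;V_t)\le n\Delta+nN_{\mathrm D}\ln(1/t)\le cn\varepsilon^{14}.
$$

Put $b(t,\kappa)=\|\psi(\omega\mid V_t,J_\kappa)\|^2$. By (18) and data processing,

$$
\int_0^{2\varepsilon}b(t,\kappa)\,d\kappa=I(X;J_{2\varepsilon}\mid V_t)\le I(X;Y\mid V_t)\le cn\varepsilon^{14}.
$$

Averaging over $[\varepsilon,2\varepsilon]$, we find a value $\kappa$ with

$$
b(s_0,\kappa)+\varepsilon^{-15}\int_s^1b(t,\kappa)\,dt\le cn\varepsilon^{13}.
\tag{24}
$$

*Estimation of the source signal:* Apply (19) with $t=s_0$, $\mathcal O=(V_{s_0},J_\kappa)$, and $\Pi=\mathbf I$. Since $\Sigma_{s_0}\succeq\mathbf I$,

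$$
\|\varphi\|^2\le\|\psi\|\,\|X-\hat X_{s_0}\|+\|\varphi\|\,\|\xi_{s_0}\|.
$$

By (10) and (12), $T_{s_0}$ is the image of $\omega$ under a linear contraction. Hence $\|\psi\|^2\le b(s_0,\kappa)\le cn\varepsilon^{13}$. Together with (17) and (23), this gives

$$
\|\varphi\|^2\le2\|\psi\|\,\|X-\hat X_{s_0}\|+\|\xi_{s_0}\|^2\le cn\varepsilon^6.
$$

So $T_{s_0}$ can be estimated from $\mathcal O$ with mean square error $\|\varphi\|^2+\|\psi\|^2\le cn\varepsilon^6$. By (12), (13), and (23), the same order of error is attainable for $\hat X_{s_0}$.

We have $\mathrm E[X\mid\mathcal O]=\mathrm E[\hat X_{s_0}\mid\mathcal O]$, and $X-\hat X_{s_0}$ is orthogonal to all square-integrable functions of $(Y,\mathcal O)$. The Pythagorean theorem and (17) therefore give

$$
\big\|A\big(X-\mathrm E[X\mid V_t,J_\kappa]\big)\big\|^2\le n\big(\operatorname{tr}(A^{\mathrm H}A)+c\varepsilon^6\big)
\tag{25}
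$$

for $t=s_0$. The bound remains valid for $t\ge s_0$, because $V_{s_0}$ is a degraded version of $V_t$.

*Comparison of the rates:* Let $f(t)=I(X;V_t,J_\kappa)$. By (18) and (25), for $t\ge s$,

$$
\begin{aligned}
f'(t)&=\big\|A\big(X-\mathrm E[X\mid V_t,J_\kappa]\big)+\psi(W\mid V_t,J_\kappa)\big\|^2\\
&\le n\operatorname{tr}(A^{\mathrm H}A)+cn\varepsilon^6+c\sqrt{n\,b(t,\kappa)}+b(t,\kappa).
\end{aligned}
$$

Using $1-s\le\varepsilon^{15}$, (24), and the Cauchy–Schwarz inequality, we obtain

$$
I(X;V_1)\le f(1)\le f(s)+n(1-s)\operatorname{tr}(A^{\mathrm H}A)+cn\varepsilon^{21}.
\tag{26}
$$

The chain rule gives $f(s)=I(X;U_s,Y)-I(X;Y\mid V_s,J_\kappa)$. Finally, the Gaussian upper bound, concavity of $t\mapsto\ln\det(\mathbf I+\Gamma_t\bar K)$, and (14) give

$$
\begin{aligned}
\tfrac1nI(X;U_s,Y)&\le\ln\det(\mathbf I+\Gamma_s\bar K)\\
&\le\ln\det(\mathbf I+\Gamma_1\bar K)-(1-s)\operatorname{tr}\big(A(\bar K^{-1}+\Gamma_1)^{-1}A^{\mathrm H}\big)\\
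&\le R_{\mathrm{BC}}-(1-s)(1-c\varepsilon^{10})\operatorname{tr}(A^{\mathrm H}A).
\end{aligned}
$$

Substituting this into (26) proves (22). ∎

## VI. Calculation of the Rate Loss

Fix $s$ and $\kappa$ from Proposition 3, and write $T=T_s$. We reveal $T$ gradually through observations

$$
O(\Lambda)=\Lambda^{1/2}T+Z_{\mathrm O},
$$

where $\Lambda\succeq0$ is diagonal and $Z_{\mathrm O}$ is independent standard noise. The Cauchy–Schwarz inequality is too weak for the last term of (19). The following improvement, proved in Appendix B, uses the fact that the relay does not know the noise at the destination.

**Proposition 4.** *Let $\Lambda\succeq\ell\mathbf I$ with $\ell\ge0$, and let $\varphi=\varphi(T\mid V_s,J_\kappa,O(\Lambda))$. For every Hermitian $\Pi$,*

$$
|\langle\varphi,\Pi\xi_s\rangle|^2\le\frac{2}{\alpha\varepsilon(1+\ell)}\,\|\Pi\varphi\|^2\,\|\xi_s\|^2.
\tag{27}
$$

*Proof of the converse in Theorem 1:*

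*Choice of the path:* Let $\Pi_j$ be the $N_{\mathrm S}\times N_{\mathrm S}$ diagonal matrix whose first $j$ entries are $1$ and whose other diagonal entries are $\varepsilon$. For $\tau\ge0$, define

$$
\mathcal O_\tau=(V_s,J_\kappa,O(\Lambda_\tau)),\qquad
r(\tau)=\tfrac1nI(Y;\mathcal O_\tau\mid X),
$$

where $\Lambda_0=0$ and $\frac{d}{d\tau}\Lambda_\tau=\Pi_{j(r(\tau))}$. The function $r$ is continuous and nondecreasing along any such path, and $j$ is a nondecreasing, right-continuous step function. This prescription therefore defines $\Lambda_\tau$ in at most $m$ linear pieces. It satisfies $\Lambda_\tau\succeq\varepsilon\tau\mathbf I$.

Abbreviate $j=j(r(\tau))$, $\nu=\nu(r(\tau))$, $\Pi=\Pi_j$, $\varphi=\varphi(T\mid\mathcal O_\tau)$, and $\psi=\psi(T\mid\mathcal O_\tau)$. Set

$$
g(\tau)=I(X;O(\Lambda_\tau)\mid V_s,J_\kappa).
$$

Then $g(0)=0$ and $g(\tau)\le I(X;Y\mid V_s,J_\kappa)$.

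Two independently corrupted observations of $T$ with precisions $\Lambda$ and $\Lambda'$ are equivalent to one with precision $\Lambda+\Lambda'$. On each linear piece, we can thus apply (18) to $\Pi^{1/2}T$, conditioned on the observation at the start of the piece. Together with (20), this gives

$$
nr'=\|\Pi^{1/2}\varphi\|^2\ge nj\nu,\qquad g'=\|\Pi^{1/2}\psi\|^2.
\tag{28}
$$

By (6), the derivative of $1/\nu(r(\tau))$ is $r'/(j\nu)\ge1$. Writing $\nu_0=\nu(r(0))$, we obtain

$$
\nu(r(\tau))\le\min\{\nu_0,1/\tau\}.
\tag{29}
$$

In particular, $r(\tau)\to\infty$.

*Initial value:* Given $(X,V_s)$, the vector $\omega$ can be estimated with mean square error at most $n(N_{\mathrm R}+N_{\mathrm D}/s)$. Hence (16) and (18) imply

$$
r(0)\le\rho+c\varepsilon^{10}+\kappa(N_{\mathrm R}+N_{\mathrm D}/s)\le\rho^++c\varepsilon.
$$

Since $D$ is decreasing and $D'\ge-D$, the value $D_0=D(r(0))$ satisfies

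$$
D_0\ge(1-c\varepsilon)\Delta,\qquad\frac{\Delta}{2m}\le\nu_0\le D_0.
\tag{30}
$$

*Differential inequality:* Completing the square in (28) gives

$$
g'\ge2\nu\langle\psi,\Pi(X-\hat X_s)\rangle-\nu^2\|\Pi^{1/2}(X-\hat X_s)\|^2.
\tag{31}
$$

By (17), $\operatorname{tr}\Pi\le j+\varepsilon N_{\mathrm S}$, and $j\nu\le r'$, the subtracted term is at most $(1+c\varepsilon)n\nu r'$.

For the inner product, we use (19). The spectral norm of $\Sigma_s-\mathbf I$ is at most $c\varepsilon^{15}$, and $\|\varphi\|^2\le nr'/\varepsilon$. Thus,

$$
\langle\varphi,\Pi\Sigma_s\varphi\rangle\ge(1-c\varepsilon^{14})\,nr'.
$$

Proposition 4, with $\ell=\varepsilon\tau$ and $\|\xi_s\|^2\le cn\varepsilon^5$, gives

$$
|\langle\varphi,\Pi\xi_s\rangle|\le n\sqrt{\frac{c\varepsilon^4r'}{1+\varepsilon\tau}}
\le\varepsilon nr'+\frac{cn\varepsilon^3}{1+\varepsilon\tau}.
$$

Inserting these bounds into (31) yields

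$$
\frac{g'}n\ge(1-c\varepsilon)\,\nu r'-\frac{c\varepsilon^3\nu}{1+\varepsilon\tau}.
\tag{32}
$$

*Integration:* By (6), $\int_0^\infty\nu r'\,d\tau=D_0$. For the remaining term, split the integral at $1/\nu_0$ and use (29) and (30):

$$
\int_0^\infty\frac{\nu\,d\tau}{1+\varepsilon\tau}
\le\frac{\nu_0}\varepsilon\left(\ln\Big(1+\frac\varepsilon{\nu_0}\Big)+1\right)
\le\frac{cD_0\ln(1/\varepsilon)}{\varepsilon}.
$$

Since $\varepsilon^2\ln(1/\varepsilon)\le\varepsilon$, integrating (32) gives

$$
I(X;Y\mid V_s,J_\kappa)\ge n(1-c\varepsilon)D_0\ge n(1-c\varepsilon)\Delta.
$$

Combining this with (22) and $\varepsilon\Delta=\varepsilon^{21}=\Delta^{21/20}$, we arrive at

$$
I(X;V_1)\le n\big(R_{\mathrm{BC}}-\Delta+c\Delta^{21/20}\big).
$$

The constant depends neither on $n$ nor on the code, so the converse follows. ∎

## VII. Results and Discussion

### A. Three Limits

**Corollary 1.** *Let $H_{\mathrm{DS}}$ have full column rank, and let $H_{\mathrm{RS}}$ and $H_{\mathrm{DR}}$ be nonzero. Then*

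$$
\frac{R_{\mathrm{CS}}-C}{\Delta}\to1,\qquad
\frac{R_{\mathrm{CS}}-C}{R_{\mathrm{CS}}-R_{\mathrm{CF}}}\to1
$$

*in each of the following limits, with all other parameters fixed.*

1. *$P_{\mathrm R}\to\infty$, provided that $K_\star\succ0$. Here $\Delta$ is of order $P_{\mathrm R}^{-\operatorname{rank}(H_{\mathrm{DR}})/\operatorname{rank}(H_{\mathrm{RS}})}$.*
2. *$H_{\mathrm{RS}}$ is scaled to zero, provided that waterfilling over $H_{\mathrm{DS}}$ alone activates all modes.*
3. *$P_{\mathrm S}\to\infty$ with fixed $P_{\mathrm R}/P_{\mathrm S}$, provided that $q=\operatorname{rank}[H_{\mathrm{DS}}\ \ H_{\mathrm{DR}}]-N_{\mathrm S}\ge1$. Here $\Delta$ is of order $P_{\mathrm S}^{-q/\operatorname{rank}(H_{\mathrm{RS}})}$.*

*The hypotheses for the third limit hold for almost every channel with $N_{\mathrm D}>N_{\mathrm S}$.*

*Proof:* Once $\nu(\rho)\le\lambda_m$, (5) gives

$$
\Delta=m(\lambda_1\cdots\lambda_m)^{1/m}e^{-\rho/m}.
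\tag{33}
$$

In the first limit, $\Sigma$ is fixed and $\rho=\operatorname{rank}(H_{\mathrm{DR}})\ln P_{\mathrm R}+O(1)$. In the second, $K_\star$ and $\Sigma$ have positive-definite limits, $\rho$ has a positive limit, and $\lambda_1\to0$. In the third, $K_\star=(P_{\mathrm S}/N_{\mathrm S})\mathbf I+O(1)$, $\Sigma\to G^{-1}$, and $\rho=q\ln P_{\mathrm S}+O(1)$.

In each case, $\Delta\to0$, one value of $\alpha$ is eventually valid throughout, and eventually $R_{\mathrm{CS}}=R_{\mathrm{BC}}$. Theorem 1 gives the limits. The last claim follows from the generic ranks of the matrices. ∎

### B. Single-Antenna Channels

Let $\gamma_{\mathrm{RS}},\gamma_{\mathrm{DS}},\gamma_{\mathrm{DR}}>0$ be the signal-to-noise ratios of the three links. Both assumptions of Theorem 1 hold. For $\gamma_{\mathrm{DR}}\ge\gamma_{\mathrm{RS}}$, we can take

$$
\alpha=\frac{\gamma_{\mathrm{DS}}}{1+\gamma_{\mathrm{DS}}+\gamma_{\mathrm{RS}}},\qquad
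\Delta=\frac{\gamma_{\mathrm{RS}}}{1+\gamma_{\mathrm{DS}}+\gamma_{\mathrm{DR}}},
$$

and $R_{\mathrm{CS}}=\ln(1+\gamma_{\mathrm{DS}}+\gamma_{\mathrm{RS}})$. Corollary 1 then specializes as follows.

**Corollary 2.** *For the single-antenna Gaussian relay channel, with the other two signal-to-noise ratios fixed and positive,*

$$
\lim_{\gamma_{\mathrm{DR}}\to\infty}\gamma_{\mathrm{DR}}\,(R_{\mathrm{CS}}-C)=\gamma_{\mathrm{RS}},
$$

$$
\lim_{\gamma_{\mathrm{RS}}\to0}\frac{C-\ln(1+\gamma_{\mathrm{DS}})}{\gamma_{\mathrm{RS}}}
=\frac{\gamma_{\mathrm{DR}}}{(1+\gamma_{\mathrm{DS}})(1+\gamma_{\mathrm{DS}}+\gamma_{\mathrm{DR}})}.
$$

**Remark 3.** For $\gamma_{\mathrm{DR}}\ge\gamma_{\mathrm{RS}}$, restricting the maximization in the upper bound of [11, Th. 2] to zero input correlation gives, in our units,

$$
\ln\left(1+\gamma_{\mathrm{DS}}+\frac{\gamma_{\mathrm{RS}}\gamma_{\mathrm{DR}}}{\gamma_{\mathrm{DS}}+\gamma_{\mathrm{DR}}}\right).
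$$

As $\gamma_{\mathrm{DR}}\to\infty$, that bound therefore accounts for at most the fraction $\alpha<1$ of the true gap.

### C. The Line Network

The example in [5] has two antennas per node, with $H_{\mathrm{RS}}=d^{-2}\tilde H_{\mathrm{RS}}$ and $H_{\mathrm{DR}}=(1-d)^{-2}\tilde H_{\mathrm{DR}}$. Fix invertible channel matrices for which $K_\star\succ0$ at $d=1$. We have $\lambda_1\lambda_2=|\det H_{\mathrm{RS}}|^2\det\Sigma$ and $e^{R_{\mathrm{BC}}}=\det K_\star/\det\Sigma$. As $d\to1$, we also have $e^{R_{\mathrm{MAC}}}\sim(P_{\mathrm R}/2)^2|\det H_{\mathrm{DR}}|^2$. Theorem 1 and (33) give

$$
R_{\mathrm{CS}}-C\ \sim\ \frac{4\sqrt{\det K_\star}}{P_{\mathrm R}}\,
\frac{|\det\tilde H_{\mathrm{RS}}|}{|\det\tilde H_{\mathrm{DR}}|}\,(1-d)^4.
\tag{34}
$$

For these realizations, (34) answers the question of [5] asymptotically. It is the part of the gap that is caused by the CSB, and the rest is a loss of the PDF scheme.

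### D. Necessity of the Assumptions

*Full column rank:* In a single-antenna channel without a direct link, $C=\min\{R_{\mathrm{BC}},R_{\mathrm{MAC}}\}$. For large $P_{\mathrm R}$, the gap is zero although $\Delta>0$.

*Full-rank waterfilling:* Let $P_{\mathrm S}=P_{\mathrm R}=1$ and

$$
H_{\mathrm{DS}}=\begin{bmatrix}1&0\\0&1/2\end{bmatrix},\qquad
H_{\mathrm{RS}}=\begin{bmatrix}\sqrt\delta&0\end{bmatrix},\qquad
H_{\mathrm{DR}}=\begin{bmatrix}0\\1\end{bmatrix}.
$$

For small $\delta>0$, we have $K_\star=\operatorname{diag}(1,0)$, $R_{\mathrm{CS}}=\ln(2+\delta)$, and $\Delta=\delta/4$.

Let the source send $[u_i,\ \beta u_{i-1}]^{\mathrm T}$, where $\beta=\frac27\sqrt\delta$ and the symbols $u_i$ have power $1/(1+\beta^2)$. Let the relay send $a\,y_{\mathrm R,i-1}$ with $a=(1+\delta)^{-1/2}$. The destination sees each symbol twice in independent noise, with combined signal-to-noise ratio

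$$
\frac1{1+\beta^2}\left(1+\frac{(\beta/2+a\sqrt\delta)^2}{1+a^2}\right)=1+\tfrac47\delta+O(\delta^2).
$$

Hence $R_{\mathrm{CS}}-C\le(\frac67+o(1))\Delta$ as $\delta\to0$. The unused mode lets the source combine coherently with the delayed relay signal, and the conclusion of Theorem 1 fails.

## VIII. Conclusion

For an injective direct channel and a full-rank waterfilling solution, we have determined the capacity of the Gaussian MIMO relay channel to first order in $\Delta$, uniformly for $\alpha$ bounded below. The gap is given by two waterfilling problems and one reverse waterfilling problem, and Gaussian CF attains it. To this order, nothing is gained from partial decoding, linear relaying, coherent transmission, or structured codebooks.

The theorem does not give the exact capacity at fixed parameters, and we have not made its constant numerically useful. It remains open to find the true order of $C-R_{\mathrm{CF}}$, and to find the first-order gap when some modes are inactive.

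## Appendix A: Proof of Proposition 1

Let $\mathsf P_t$ be the law of $(U_t,Y)$, and let $\mathsf Q_t$ be its law for independent $\mathcal{CN}(0,K)$ inputs. Since all modes are active, $K_\star+G^{-1}=\mu\mathbf I$ for some $\mu>0$. The formula for the relative entropy of two Gaussian distributions then gives

$$
I(X;U_1,Y)+\mathrm{KL}(\mathsf P_1\|\mathsf Q_1)
=nR_{\mathrm{BC}}+\frac1\mu\sum_i\big(\mathrm E|x_{\mathrm S,i}|^2-P_{\mathrm S}\big)\le nR_{\mathrm{BC}}.
$$

As $V_1$ is a function of $(U_1,Y)$, assumption (9) implies

$$
\mathrm{KL}(\mathsf P_1\|\mathsf Q_1)\le n\Delta.
\tag{35}
$$

*Proof of (15):* By the mismatched estimation identity [16], the derivative of the output relative entropy with respect to the signal-to-noise ratio equals the excess mean square error of the mismatched estimator. Applied to $AX$ conditioned on $Y$, it gives

$$
\mathrm{KL}(\mathsf P_1\|\mathsf Q_1)-\mathrm{KL}(\mathsf P_0\|\mathsf Q_0)
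=\int_0^1\big(\|A(X-\Sigma_tS_t)\|^2-\|A(X-\hat X_t)\|^2\big)\,dt
=\int_0^1\|A\xi_t\|^2\,dt.
$$

Now use (35) and $A^{\mathrm H}A\succeq\alpha\mathbf I$.

*Proof of (14):* Put $M=K+\Gamma_1^{-1}$. By (10), $M\preceq(1+1/\alpha)K$. Let $\zeta_i$ be the $i$th time component of $M^{-1/2}\Gamma_1^{-1}S_1$. Under $\mathsf Q_1$, it is standard Gaussian and independent of the past. The chain rule, convexity, and (35) give

$$
\frac1n\sum_i\mathrm E\,\mathrm{KL}\big(P_{\zeta_i\mid Y^{i-1}}\,\big\|\,\mathcal{CN}(0,\mathbf I)\big)\le\Delta.
\tag{36}
$$

The relative entropy of any distribution with respect to $\mathcal{CN}(0,\mathbf I)$ is at least the squared norm of its mean. It is also at least $\operatorname{tr}(\Xi-\mathbf I-\ln\Xi)$, where $\Xi$ is its second-moment matrix.

By convexity, the second bound applies to the time-averaged distribution of $\zeta_i$, for which $\Xi=\mathbf I+M^{-1/2}(\bar K-K)M^{-1/2}$. All eigenvalues of $\Xi$ therefore lie within $c\sqrt\Delta=c\varepsilon^{10}$ of one. This proves (14).

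*Proof of (16):* Let $\bar X_i=\mathrm E[X_i\mid Y^{i-1}]$. The bound by the mean in (36) gives $\frac1n\sum_i\|M^{-1/2}\bar X_i\|^2\le\Delta$, and hence

$$
\frac1n\sum_i\mathrm E[\bar X_i\bar X_i^{\mathrm H}]\preceq c\Delta K.
$$

Strict causality implies $\mathrm E[X_iW_i^{\mathrm H}]=\mathrm E[\bar X_iW_i^{\mathrm H}]$. Apply $uv^{\mathrm H}+vu^{\mathrm H}\preceq\Delta^{-1/2}uu^{\mathrm H}+\Delta^{1/2}vv^{\mathrm H}$ with $u=A\bar X_i$ and $v=W_i$. Together with (14), this gives

$$
\frac1n\sum_i\mathrm E\big[(AX_i+W_i)(AX_i+W_i)^{\mathrm H}\big]
\preceq(1+c\varepsilon^{10})\Big(AKA^{\mathrm H}+\frac1n\sum_i\mathrm E[W_iW_i^{\mathrm H}]\Big).
$$

The Gaussian upper bound and (3) yield $I(X,Y;V_1)\le n(R_{\mathrm{MAC}}+c\varepsilon^{10})$. Subtracting (9) proves (16) for $t=1$. Data processing extends it to $t<1$.

*Proof of (17):* The time-averaged second-moment matrix of $X-\Sigma_tS_t$ is

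$$
\Sigma_t+\Sigma_tK^{-1}(\bar K-K)K^{-1}\Sigma_t.
$$

For $t\ge1-2\varepsilon^{14}$, it is at most $(1+c\varepsilon^{10})\mathbf I$ by (10), (13), and (14). The conditional mean has no larger error than this linear estimate, which proves (17). ∎

## Appendix B: Proof of Proposition 4

Let $Z_W$ be the part of $Z_{\mathrm J}$ that is added to $\sqrt\kappa\,W$. Rotate the noises by setting

$$
Z'=\frac{\sqrt s\,Z_{\mathrm D}+\sqrt\kappa\,Z_W}{\sqrt{s+\kappa}},\qquad
Z''=\frac{\sqrt\kappa\,Z_{\mathrm D}-\sqrt s\,Z_W}{\sqrt{s+\kappa}}.
$$

These are independent standard noises. Given $X$, the pair $(V_s,\sqrt\kappa\,W+Z_W)$ is equivalent to $(\sqrt{s+\kappa}\,W+Z',\ Z'')$. The vector $Z''$ is independent of $X$, $Y$, $Z'$, and the remaining noises taken together. It can therefore be dropped from the conditioning that defines $\varphi$. Thus, $\varphi$ does not depend on $Z''$.

Next, write

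$$
S_s=\bar S+\sqrt{\frac{s\kappa}{s+\kappa}}\,A^{\mathrm H}Z'',\qquad
\bar S=\Gamma_sX+F^{\mathrm H}Z_{\mathrm R}+\frac{s}{\sqrt{s+\kappa}}A^{\mathrm H}Z'.
\tag{37}
$$

Regard $\xi_s$ as a function $\xi(S_s)$. Since the codebook is finite, $\xi$ is smooth and has a bounded derivative. Let $\bar\xi(\bar S)$ be its average over $Z''$. Then

$$
\langle\varphi,\Pi\xi_s\rangle=\langle\Pi\varphi,\bar\xi(\bar S)\rangle.
\tag{38}
$$

Because $\varepsilon\le\kappa\le s$, the noise that is averaged out has covariance at least $\frac{\alpha\varepsilon}2\mathbf I$. In real coordinates, this is $\frac{\alpha\varepsilon}4\mathbf I$. For a real standard Gaussian vector $z$ and a scalar function $h$, integration by parts and Bessel's inequality give $|\mathrm E\nabla h(z)|^2=|\mathrm E[zh(z)]|^2\le\mathrm E\,h(z)^2$. Applying this to each real component of $\xi$ yields

$$
\mathrm E\,\big|\nabla\bar\xi(\bar S)\big|_{\mathrm F}^2\le\frac4{\alpha\varepsilon}\|\xi_s\|^2,
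\tag{39}
$$

where $|\nabla\bar\xi|_{\mathrm F}$ is the Frobenius norm of the real Jacobian.

By (12) and (37),

$$
\bar S-T=sA^{\mathrm H}AX+\frac s{\sqrt{s+\kappa}}A^{\mathrm H}\big(\sqrt{s+\kappa}\,W+Z'\big),
$$

which is a function of $(X,V_s,J_\kappa)$. Consequently,

$$
L=\Lambda^{1/2}\bar S+Z_{\mathrm O}=O(\Lambda)+\Lambda^{1/2}(\bar S-T)
$$

is a function of the variables on which $\varphi$ is conditioned. We may thus subtract $\mathrm E[\bar\xi(\bar S)\mid X,L]$ from $\bar\xi(\bar S)$ in (38).

Given $X$, the vector $\bar S$ is proper Gaussian with covariance at most $\mathbf I$. Given $(X,L)$, it is therefore proper Gaussian with covariance at most $(1+\ell)^{-1}\mathbf I$. The Gaussian Poincaré inequality states that $\operatorname{Var}h\le\sigma^2\,\mathrm E|\nabla h|^2$ under a real Gaussian law with covariance at most $\sigma^2\mathbf I$. Applying it conditionally and using (39), we obtain

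$$
\big\|\bar\xi(\bar S)-\mathrm E[\bar\xi(\bar S)\mid X,L]\big\|^2
\le\frac1{2(1+\ell)}\cdot\frac4{\alpha\varepsilon}\,\|\xi_s\|^2.
$$

The Cauchy–Schwarz inequality in (38) now gives (27). ∎
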